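\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\journal{}

\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\hw}{\widehat{w}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{frontmatter}

\title{Forward replication in place of conditional sampling: minimax rates for nested expectations in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a nested expectation with a Lipschitz outer function can be estimated from $N$ runs of a forward simulator, when neither conditional sampling nor likelihood evaluation is possible. Suppose that the simulator is run at most $m$ times at each parameter value, according to a plan fixed in advance. Up to logarithmic factors, the minimax mean squared error is
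\[
\frac{VD}{N}+\sqrt{\frac{VD}{N}\min\Big(1,\frac Vm\Big)}.
\]
Here $V$ bounds the metric entropy of a family containing the likelihoods, and $\log D$ bounds the information in the observation. The dimension $K$ of the observation enters only through $V$ and $D$, and no smoothness is assumed. Thus joint samples give the $K$-independent rate $N^{-1/2}$, fewer than $V$ replicates do not improve it, and enough replicates give the Monte Carlo rate $N^{-1}$. The gap between the two rates is already present for conditionally independent binary observations.
\end{abstract}

\begin{highlights}
\item A multilevel estimator nearly attains the Monte Carlo rate from forward simulation alone.
\item Upper and lower bounds match, up to logarithms, for every number of replicates.
\item With joint samples and constants polynomial in $K$, the best exponent is exactly $1/2$.
\end{highlights}

\begin{keyword}
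nested expectation\sep likelihood-free simulation\sep multilevel Monte Carlo\sep minimax rate\sep value of information
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\theta$ be a random parameter, $X=X(\theta)\in[-1,1]^J$ a quantity of interest, and $Y\in\mathbb{R}^K$ an observation with density $\rho_\theta$ given $\theta$. Densities refer to a fixed $\sigma$-finite measure, so $Y$ may be discrete. We write $\rho=\E\rho_\theta$ for the marginal density. This paper concerns the nested expectation
\begin{equation}\label{eq:I}
I=\E f(g(Y)),\qquad g(y)=\E[X\mid Y=y].
\end{equation}
Two applications guide the discussion.

\begin{example}[expected value of sample information]
Let $X_j$ be the rescaled net benefit of the $j$-th treatment and $Y$ the data from a planned trial. The expected value of sample information (EVSI) is $I-\max_j\E X_j$ with $f(x)=\max_jx_j$. Two treatments with opposite benefits lead to $f(x)=|x|$. The dimension $K$ is the number of measurements in the trial, and it is usually large.
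\end{example}

\begin{example}[expected information gain]
Experimental designs are often ranked by the expected information gain (EIG) $U=\E\log(\rho_\theta(Y)/\rho(Y))$. Here the inner expectation is the marginal density $\rho$.
\end{example}

The nested Monte Carlo method \cite{rainforth} and its multilevel versions \cite{giles} avoid any dependence on $K$ by sampling $X$ given $Y$. In the examples this means sampling a posterior distribution. Importance sampling and sample recycling \cite{hggt,ghi,menzies,zhang} remove that step, but they evaluate the likelihood. Without likelihoods, the usual approach is to regress $X$ on $Y$. In practice this relies on a low-dimensional summary of $Y$ \cite{strong}. In theory, kernel smoothing has a mean squared error (MSE) of order $N^{-\min(1,4/(K+2))}$ \cite{hong}, and kernel ridge and sieve estimators reach the Monte Carlo rate when $g$ is smooth enough relative to $K$ \cite{wang,liu}.

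Hironaka and Goda \cite{hg} proposed an estimator that post-stratifies $N$ i.i.d.\ copies of $(X,Y)$. For Lipschitz $f$, under independence and regularity assumptions, its MSE is $O(N^{-1/\max(2,K)})$. A sparse-grid variant, also intended for small $K$, followed in \cite{hg2}. They asked whether a $K$-independent rate is possible without conditional sampling. They also noted that one can typically sample either from the joint distribution, or from the prior and then from the observation model. We show that the answer to their question depends on which of these is available. The second allows \emph{replication}, that is, running the simulator again at the same $\theta$.

Some assumption is unavoidable. Ours involve two numbers, defined in Section~\ref{sec:method}. The number $V$ measures how hard it is to learn a single density $\rho_\theta$ from its own samples. The number $D$ counts, roughly, the parameter values that the observation can tell apart. We assume nothing about how $X$ or $\rho_\theta$ varies with $\theta$. With $N$ runs in total and at most $m$ at each parameter value, we obtain the following minimax rates for Lipschitz $f$, up to logarithmic factors.

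\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Replicates & MSE & Runs for accuracy $\varepsilon$\\
\hline\hline
$1\le m\le V$ & $\sqrt{VD/N}$ & $VD\,\varepsilon^{-4}$\\
$V\le m\le N/D$ & $V\sqrt{D/(mN)}$ & $V^2D\,m^{-1}\varepsilon^{-4}$\\
$m\ge N/D$ & $VD/N$ & $VD\,\varepsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

\noindent
The upper bound (Theorem~\ref{thm:upper}) holds for every model with the given $V$ and $D$, and its last row extends to the EIG. The lower bound (Theorem~\ref{thm:lower}) concerns the worst such model. Theorem~\ref{thm:binary} shows that the gap between the first and last rows also occurs in a standard model. For $K$ conditionally independent binary measurements, $K$ replicates give an MSE of order $KD/N$. From joint samples, no estimator improves on the exponent $1/2$ with a constant polynomial in $K$.

Several ingredients are classical. Fitting a likelihood to replicated simulations goes back to \cite{diggle}, and the telescoping sum comes from multilevel Monte Carlo \cite{giles}. The cost of importance sampling is known to be exponential in an information quantity \cite{chatterjee}. For $m=1$, our upper bound follows the sparse approximation argument for mixtures \cite{li,rakhlin}. Replicated samples have also been used to identify and learn the components of finite mixtures \cite{rabani,vandermeulen}, whereas here the mixing distribution is arbitrary and is not recovered. Our lower bound uses moment matching \cite{lns,cailow,jiao} and random coding as in \cite{hanverdu}. To our knowledge, the multilevel estimator with a learned envelope, the rates in the table as a function of $m$, and the separation in Theorem~\ref{thm:binary} are new.

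Section~\ref{sec:method} describes the estimators and Section~\ref{sec:theory} proves the general bounds. Section~\ref{sec:examples} treats conditionally independent observations, and Section~\ref{sec:discussion} discusses the results and their limits.

\section{Method}\label{sec:method}

A \emph{group of size $n$} is obtained by drawing $\theta$ and then $n$ independent observations from $\rho_\theta$. We record $X$ and these observations, at a cost of $n$ runs. An \emph{$(N,m)$-design} consists of independent groups whose sizes are fixed in advance, are at most $m$, and sum to at most $N$. The data of \cite{hg} form an $(N,1)$-design. As there, we measure cost by the number of runs.

For nonnegative functions let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $p\wedge q=\min(p,q)$. We have $h^2(p,q)\le\|p-q\|_1$, and $\|p-q\|_1\le2h(p,q)$ for densities. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Fix $V,D\ge1$ such that
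\[
\gamma:=VD/N\le1,
\]
and assume the following.
\begin{itemize}
\item[(A1)] A known finite set $\Q$ of densities satisfies $\log|\Q|\le V$ and $\E\min_{q\in\Q}h^2(\rho_\theta,q)\le\gamma$.
\item[(A2)] An unknown function $w\ge0$ satisfies $\int w\le D$ and $\E\int(\rho_\theta-w)_+\le\gamma$.
\end{itemize}
In (A1), $\Q$ is a net of a family containing the likelihoods. For a regular parametric family, $V$ is the number of its parameters times a logarithm. Assumption (A2) holds when $D$ is the Shtarkov integral $\int\sup_\theta\rho_\theta$ \cite{shtarkov}, and in that case $U\le\log D$. It involves only the likelihoods that actually occur, not all of $\Q$. For instance, it holds if some sufficient statistic, known or not, takes at most $D$ values.

We use the following result from robust density estimation \cite{birge,baraud}. For a finite $\Q$ there is a $\Q$-valued estimator $p$ such that, given $n$ i.i.d.\ samples from any density $p^*$,
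\[
\E h^2(p,p^*)\le C\Big(\min_{q\in\Q}h^2(q,p^*)+\frac{1+\log|\Q|}{n}\Big).
\]
Applied to a group of size $n$, we call it a \emph{fit of size $n$}. By (A1),
\begin{equation}\label{eq:fit}
\E h^2(p,\rho_\theta)\le C\min(1,V/n)\qquad\text{for }1\le n\le N/D.
\end{equation}

We replace each $X_j$ by a random sign with mean $X_j$ and include these signs in $\theta$. This changes neither $g$ nor the assumptions. For a sign $b$, let $\delta_b\otimes u$ be the function $(x,y)\mapsto1\{x=b\}u(y)$ on $\{-1,1\}\times\mathbb{R}^K$. Integrals of such functions include the sum over $x$. The density of $(X_j,Y)$ is $P_j=\E(\delta_{X_j}\otimes\rho_\theta)$, and the algorithm estimates it in $L^1$.

\begin{algorithm}[clipped multilevel method]\label{alg:main}
Given $1\le m\le N$, put $\bar m=\min(m,N/D)$ and
\begin{align*}
m_0&=\lfloor\min(m,V/\sqrt\gamma)\rfloor, & \kappa&=\min(1,V/m_0), & r&=\lfloor D/\kappa\rfloor,\\
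L&=\lfloor\log_2\bar m\rfloor, & \eta&=\sqrt{\min(1,V/\bar m)}, & R&=\lceil D\eta/\sqrt\gamma\rceil.
\end{align*}
Let $r_\ell=\lceil N/((L+1)2^\ell)\rceil$. Each step uses new groups, shared by all $j\le J$.
\begin{enumerate}
\item Compute $r$ independent fits $p_1,\dots,p_r$ of size $m_0$, and set $\hw=2\max_{i\le r}p_i$.

\item For $\ell=0,\dots,L$, draw $r_\ell$ groups of size $2^\ell$. Let $p^{(\ell,i)}$ be the fit to the $i$-th group and $\tilde p^{(\ell,i)}$ the fit to its first half, with $\tilde p^{(0,i)}=0$. Set
\[
\widehat P_j=\sum_{\ell=0}^L\frac1{r_\ell}\sum_{i=1}^{r_\ell}\delta_{X_j^{(\ell,i)}}\otimes\big(p^{(\ell,i)}\wedge\hw-\tilde p^{(\ell,i)}\wedge\hw\big).
\]

\item Let $w'=\hw$ if $m>V/\sqrt\gamma$, and $w'=\infty$ otherwise. The \emph{candidates} are the functions $\widehat P_j+G$ with
\begin{equation}\label{eq:G}
G=\frac1R\sum_{i=1}^R\delta_{b_i}\otimes(q_i\wedge w'-q_i'\wedge\hw),\qquad b_i\in\{-1,1\},\ q_i,q_i'\in\Q.
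\end{equation}
Draw $N$ joint samples, and let $F_j$ be a candidate that minimizes
\[
\disc(F)=\max_T\Big|\int TF-\frac1N\sum_{n=1}^NT(X_j^{(n)},Y^{(n)})\Big|.
\]
Here $T$ ranges over the signs of differences of two candidates.

\item With $F_j^+=\max(F_j,0)$ and $0/0=0$, draw $N$ further observations and return
\[
\widehat I=\frac1N\sum_{n=1}^Nf(\widehat g(Y^{(n)})),\qquad
\widehat g_j(y)=\frac{F_j^+(1,y)-F_j^+(-1,y)}{F_j^+(1,y)+F_j^+(-1,y)}.
\]
\end{enumerate}
\end{algorithm}

Clipping is what makes the averaging work. A fit to a small group may put mass in the wrong place, and in a different place for each $\theta$. Such errors do not cancel in $L^1$. Step~1 confines all fits under one function of mass $O(D)$, where they do cancel. Since every level is clipped by the same function, the sum still telescopes. Step~3 is a minimum distance selection \cite{yatracos}. It reduces the bias that remains when $m$ is too small for the finest level to be accurate.

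The four steps use at most $N$, $3N$, $N$ and $N$ runs. Replacing $N$ by $\lfloor N/6\rfloor$ therefore gives an $(N,m)$-design and changes only the constants below. (If this makes $\gamma>1$, the estimator $f(0)$ suffices.)

\begin{remark}\label{rem:fast}
If $m\ge N/D$, Step~3 can be omitted by taking $F_j=\widehat P_j$. Any density estimator satisfying \eqref{eq:fit} may then be used, and (A1) is not needed. The computation consists of $O(N)$ fits and $O(N^2)$ evaluations of fitted densities.
\end{remark}

When an unbiased fit is available, one level is enough. The next variant uses a product-form estimator \cite{kuntz}.

\begin{algorithm}[variant for binary observations]\label{alg:product}
Let $Y\in\{0,1\}^K$ have independent coordinates given $\theta$, and let $N\ge K$. Draw $n=\lceil N/K\rceil$ groups of size $K$. Let $p_i$ be the product of the $K$ empirical marginal distributions of the $i$-th group. Apply Step~4 to $F_j=n^{-1}\sum_i\delta_{X_j^{(i)}}\otimes p_i$.
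\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Upper Bound}

\begin{theorem}[upper bound on the MSE]\label{thm:upper}
Assume (A1), (A2) and $|f(x)-f(x')|\le\alpha\|x-x'\|_2$ on $[-1,1]^J$. Then Algorithm~\ref{alg:main} satisfies
\[
\E(\widehat I-I)^2\le C\alpha^2J^2\Big(\gamma\log^2(2m)+\sqrt{\gamma\min(1,V/m)}\Big).
\]
The same bound holds for the version in Remark~\ref{rem:fast}.
\end{theorem}

The proof needs two lemmas. The first bounds the error of averaging under an envelope, and the second shows that Step~1 finds a good envelope.

\begin{lemma}\label{lem:average}
Let $w_0$ be a fixed integrable function. Let $(b_i,u_i,v_i)$ be independent, where $b_i$ is a sign and $0\le u_i,v_i\le w_0$. For real numbers $c_i$, the sum $Z=\sum_ic_i\,\delta_{b_i}\otimes(u_i-v_i)$ satisfies
\[
\E\|Z-\E Z\|_1^2\le8\Big(\int w_0\Big)\sum_ic_i^2\,\E h^2(u_i,v_i).
\]
\end{lemma}

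\begin{proof}
The Cauchy--Schwarz inequality gives $\|Z-\E Z\|_1^2\le2\int w_0\cdot\int(Z-\E Z)^2/w_0$. By independence, the expectation of the last integral is at most $\sum_ic_i^2\,\E\int(u_i-v_i)^2/w_0$. Finally, $(u_i-v_i)^2\le4w_0(\sqrt{u_i}-\sqrt{v_i})^2$.
\end{proof}

Put $u_\theta=\rho_\theta\wedge w$. By (A2), $\E h^2(u_\theta,\rho_\theta)\le\gamma$. Hence \eqref{eq:fit} also holds with $u_\theta$ in place of $\rho_\theta$.

\begin{lemma}\label{lem:envelope}
Let $\beta=\E_\theta\int(\rho_\theta-\hw)_+$, where the expectation is over a new $\theta$ with $\hw$ fixed. Then $\E(\int\hw)^2\le CD^2$ and $\E\beta^2\le C\kappa^2$.
\end{lemma}

\begin{proof}
We use the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ twice. Add two more independent fits $p_{r+1},p_{r+2}$ of size $m_0$, and let $H_i=h^2(p_i,u_{\theta_i})$. The inequality gives
\[
W:=\int\max_{i\le r+2}p_i\le2D+2\sum_{i\le r+2}H_i.
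\]
The $H_i$ are independent and lie in $[0,2]$, and their sum has mean at most $C(r+2)\kappa\le CD$. Thus $\E W^2\le CD^2$, which proves the first claim.

The same inequality, with $a=\rho_{\theta_{r+1}}$ and $b=p_{r+1}$, gives
\[
\beta\le2\beta'+C\kappa,\qquad\beta'=\E\Big[\int\big(p_{r+1}-\max_{i\le r}p_i\big)_+\ \Big|\ p_1,\dots,p_r\Big].
\]
For $i\le r+2$, let $A_i$ be the integral of $p_i$ over the set where at most one index $k\ne i$ has $p_k\ge p_i$. Each point belongs to at most two of these sets, so $\sum_iA_i\le2W$. For $i=r+1,r+2$ we have $\int(p_i-\max_{k\le r}p_k)_+\le A_i$. Conditional independence of the two added fits, followed by exchangeability, yields
\[
\E\beta'^2\le\E A_{r+1}A_{r+2}\le\frac{4\E W^2}{(r+1)(r+2)}\le C\kappa^2,
\]
because $r+1\ge D/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $j$ and omit it from $P_j$, $\widehat P_j$ and $F_j$.

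\emph{The multilevel sum.} Given $\hw$, the mean of $\widehat P$ telescopes to $\bar P=\E(\delta_{X_j}\otimes(p\wedge\hw))$, where $p$ is a fit of size $2^L$. Clipping two functions at $\hw$ does not increase their distance $h$. By \eqref{eq:fit}, the two functions in a term of level $\ell$ therefore satisfy $\E h^2\le CV2^{-\ell}$. This is also true for $\ell=0$, since $V\ge1$. Lemmas~\ref{lem:average} and~\ref{lem:envelope} give
\begin{equation}\label{eq:variance}
\E\|\widehat P-\bar P\|_1^2\le CD\sum_{\ell=0}^L\frac{V2^{-\ell}}{r_\ell}\le C\gamma(L+1)^2.
\end{equation}

\emph{Existence of a good correction.} Keep $\hw$ fixed, and let $q_\theta\in\Q$ be nearest to $\rho_\theta$ in $h$. For the purpose of the proof, draw $R$ independent copies $(\theta_i,p_i')$ of a parameter and its fit of size $2^L$. Let $G$ be given by \eqref{eq:G} with $b_i=X_j(\theta_i)$, $q_i=q_{\theta_i}$ and $q_i'=p_i'$. Let $G^\circ$ be the same sum with $u_{\theta_i}$ in place of $q_{\theta_i}$. Then
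\begin{align*}
\E\|G-G^\circ\|_1&\le\E\|q_\theta-u_\theta\|_1\le2\sqrt\gamma+\gamma,\\
\|P-\bar P-\E G^\circ\|_1&=\E\int(\rho_\theta-u_\theta\wedge w')\le\gamma+\beta\,1\{w'=\hw\}.
\end{align*}
We also have
\[
\E h^2(u_\theta\wedge w',p\wedge\hw)\le C\eta^2+\beta\,1\{w'=\infty\}.
\]
For $w'=\hw$ this follows from \eqref{eq:fit}. For $w'=\infty$ we use in addition the pointwise bound $(\sqrt u-\sqrt{p\wedge\hw})^2\le(\sqrt u-\sqrt p)^2+(u-\hw)_+$. Apply Lemma~\ref{lem:average} to $G^\circ$ with $w_0=w+\hw$. Since a minimum is at most an average,
\[
\min_G\|P-\bar P-G\|_1\le4\sqrt\gamma+\beta\,1\{w'=\hw\}+C\sqrt{\frac{(D+\int\hw)(\eta^2+\beta\,1\{w'=\infty\})}{R}}.
\]
If $w'=\hw$, then $\kappa\le2\sqrt\gamma$. If $w'=\infty$, then $m_0=\bar m=m$ and $\kappa=\eta^2$. We square, average over $\hw$, and use Lemma~\ref{lem:envelope} with the Cauchy--Schwarz inequality. In both cases, as $\eta\ge\sqrt\gamma$,
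\begin{equation}\label{eq:approx}
\E\min_G\|P-\bar P-G\|_1^2\le C(\gamma+D\eta^2/R)\le C\eta\sqrt\gamma.
\end{equation}

\emph{Selection.} Let $F^*$ be a candidate nearest to $P$ in $L^1$. Testing against the sign of $F-F^*$ gives
\[
\|F-F^*\|_1\le\disc(F)+\disc(F^*)\le2\disc(F^*)\le2\|F^*-P\|_1+2\disc(P).
\]
There are at most $e^{3VR}$ candidates, and they are independent of the samples in Step~3. Hoeffding's inequality and a union bound give $\E\disc(P)^2\le CVR/N\le C\eta\sqrt\gamma$. Together with \eqref{eq:variance} and \eqref{eq:approx}, this proves
\begin{equation}\label{eq:L1}
\E\|F-P\|_1^2\le C\big(\gamma(L+1)^2+\eta\sqrt\gamma\big).
\end{equation}
In the setting of Remark~\ref{rem:fast}, we have $\kappa\le2\sqrt\gamma$ and $\|P-\bar P\|_1\le\E\|\rho_\theta-p\|_1+\beta\le C\sqrt\gamma+\beta$. There \eqref{eq:L1} follows directly from \eqref{eq:variance} and Lemma~\ref{lem:envelope}.

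\emph{The outer average.} The definition of $\widehat g_j$ gives $\sum_{x=\pm1}(x-\widehat g_j(y))F^+(x,y)=0$. Hence
\[
\rho(y)\big(g_j(y)-\widehat g_j(y)\big)=\sum_{x=\pm1}(x-\widehat g_j(y))\,(P-F^+)(x,y),
\]
and $\int|g_j-\widehat g_j|\rho\le2\|F-P\|_1$. Given $\widehat g$, the bias of $\widehat I$ is therefore at most $2\alpha\sum_j\|F_j-P_j\|_1$, and its variance is at most $\alpha^2J/N$. The theorem follows from \eqref{eq:L1} and $\eta\le\sqrt\gamma+\sqrt{\min(1,V/m)}$.
\end{proof}

The EIG is not of the form covered by Theorem~\ref{thm:upper}, but the same estimates apply to it.

\begin{corollary}[expected information gain]\label{cor:eig}
Assume (A1), $N\ge2$, and $\rho_\theta\le w$ for all $\theta$, where $\int w\le D$. With unrestricted group sizes, $O(N)$ runs suffice to estimate $U$ with MSE at most $C\gamma\log^4N$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with $m=N$ and put $\widehat\rho=\sum_xF_1^+(x,\cdot)$. By \eqref{eq:L1}, $\E\|\widehat\rho-\rho\|_1^2\le C\gamma\log^2N$. We condition on $\widehat\rho$.

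Let $\phi(a,b)$ be $\log(a/b)$ clipped to $[-\log N,\log N]$, with $\phi(a,0)=\log N$. Multiplying either argument by $x\ge0$ changes $\phi$ by at most
\begin{equation}\label{eq:log}
\min(2\log N,|\log x|)\le C|\sqrt x-1|\log N\le C|x-1|\log N.
\end{equation}
We have $\PP(\rho_\theta(Y)<e^{-t}\rho(Y))\le e^{-t}$ and $\PP(\rho_\theta(Y)>e^t\rho(Y))\le\int_{w>e^t\rho}\rho\le De^{-t}$. So clipping changes $U$ by at most $(D+1)/N\le2\gamma$. By \eqref{eq:log}, the variable $Z=\phi(\rho_\theta(Y),\widehat\rho(Y))$ then satisfies
\[
|\E Z-U|\le2\gamma+C\|\widehat\rho-\rho\|_1\log N.
\]
Let $Z_\ell=\phi(p(Y),\widehat\rho(Y))$, where $p$ is a fit of size $2^\ell$ and $Y$ is one more run at the same $\theta$. By \eqref{eq:fit} and \eqref{eq:log}, $\E(Z_\ell-Z)^2\le CV2^{-\ell}\log^2N$. Set $Z_{-1}=0$. For each $\ell\le L$, average $r_\ell$ independent copies of $Z_\ell-Z_{\ell-1}$, with both terms computed from the same $\theta$ and $Y$, and add the averages. The result has variance at most $CV\log^4N/N$. Its squared bias relative to $\E Z$ is at most $CV2^{-L}\log^2N\le C\gamma\log^2N$.
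\end{proof}

\subsection{Lower Bound}

Our lower bounds use the two-treatment problem, in which $X\in\{-1,1\}$ and $f(x)=|x|$. The observation $Y$ is discrete. If $P$ is the joint mass function, then
\begin{equation}\label{eq:tv}
I=\sum_y|P(1,y)-P(-1,y)|.
\end{equation}

\begin{theorem}[lower bound on the MSE]\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $D\ge2$, $V\ge C_0\log N$, $VD\le N$ and $m\ge1$. Then there is a set $\Q$ of mass functions, with $\log|\Q|\le V$ and $\sum_y\max_{q\in\Q}q(y)\le D$, such that every estimator based on an $(N,m)$-design satisfies
\[
\sup\E(\widehat I-I)^2\ge\frac c{\log^4N}\Big(\gamma+\sqrt{\gamma\min(1,V/m)}\Big).
\]
The supremum is over the two-treatment problems with all $\rho_\theta\in\Q$.
\end{theorem}

We reduce from a known hard problem \cite{lns,cailow,jiao}, which we first state and prove in the form we need. For $t\in[-1,1]^M$, a \emph{base pair} consists of a uniform cell $i\in\{1,\dots,M\}$ and a sign $\xi$ with mean $t_i$. Put $\bar t=M^{-1}\sum_i|t_i|$.

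\begin{lemma}\label{lem:base}
Let $M\le N$ exceed an absolute constant, and let $\tau=\sqrt{M/(8N)}$. There is a prior for $t$ on $[-\tau,\tau]^M$ under which every randomized estimator of $\bar t$ from $4N$ i.i.d.\ base pairs errs by at least $c\tau/\log M$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
For each $k\ge1$ there are two probability measures on $[-1,1]$ whose moments agree up to order $k$ and whose first absolute moments differ by at least $c/k$ \cite{lns,cailow}. Take $k=\lceil\log M\rceil$, choose one of the measures by a fair coin, and draw the $t_i/\tau$ independently from it.

Let the number of pairs be Poisson with mean $8N$. It is at least $4N$ with probability $1-O(1/N)$, and it makes the cells independent. Within one cell, the likelihood ratios with respect to the value $0$ satisfy $\E_0\Lambda_z\Lambda_{z'}=\exp(zz'/\tau^2)$. Expanding the exponential shows that the two mixed likelihood ratios have squared $L^2$ distance at most $4\sum_{j>k}1/j!\le4/k!$. The two laws of the whole sample are therefore within $M/\sqrt{k!}$ in total variation, which tends to zero as $M\to\infty$. Under either measure $\bar t$ has standard deviation at most $\tau/\sqrt M$, and its two means differ by at least $c\tau/k$. So an estimator errs by a quarter of this difference with probability at least $1/2-o(1)$.
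\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D'=\lfloor D/2\rfloor$. Taking $C_0$ large forces $N$, and the numbers $M$ below, to be large. We give two constructions. In each, the output of the design can be simulated from base pairs.

\emph{First construction.} Let $S=\lfloor V/\log D\rfloor$ and $M=SD'\le N$, and index the cells by $(s,d)$ with $s\le S$ and $d\le D'$. Let $X$ be a fair sign. For each $s$ independently, draw a uniform $d_s$ and a sign $\xi_s$ with mean $t_{s,d_s}$. These variables form $\theta$, and $\rho_\theta$ is uniform on the $S$ points $(s,d_s,X\xi_s)$. There are $(2D')^S\le e^V$ such mass functions, and the sum of their maximum is $2D'\le D$. We have $g(s,d,z)=zt_{s,d}$ and $I=\bar t$.

To simulate a run, take a new base pair $((s,d),\xi)$. If $s$ has not yet occurred in the current group, set $(d_s,\xi_s)=(d,\xi)$. In either case return $(s,d_s,X\xi_s)$. This is exact and uses one pair per run. By Lemma~\ref{lem:base}, the worst MSE is at least
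\begin{equation}\label{eq:first}
\frac{cM}{N\log^2M}\ge\frac{c\gamma}{\log^3N}.
\end{equation}
Now put
\[
a=\tfrac14\sqrt{\min(1,V/m)},\qquad\sigma=\frac a{10\sqrt{\log N}}.
\]
If $\sigma^2<\gamma$, then $\sqrt{\gamma\min(1,V/m)}\le40\gamma\sqrt{\log N}$, and \eqref{eq:first} proves the theorem.

\emph{Second construction.} Assume $\sigma^2\ge\gamma$. Let $n=\lfloor V\sigma/\sqrt\gamma\rfloor$ and $M=nD'\le N$. Index the cells by $(d,i)$ with $d\le D'$ and $i\le n$, and write $t_d=(t_{d,i})_{i\le n}$. The definitions give
\begin{equation}\label{eq:params}
\frac{\sigma\sqrt\gamma}{64}\le\tau^2\le\frac{\sigma^2}{16},\qquad n\tau^2\le\frac{V\sigma^2}{16},\qquad m\le\frac N{1600D\log N}.
\end{equation}
For $v\in[-a,a]^n$, let $\rho_{d,v}$ give mass $(1+zv_i)/(2n)$ to each point $(d,i,z)$ with $i\le n$ and $z=\pm1$. The sum of the maximum of all these functions is at most $2D'\le D$.

We first describe an \emph{ideal model}, which has infinitely many likelihoods. Its parameter consists of a fair sign $X$, a uniform $d$, and $G\sim\mathcal N(0,\sigma^2I_n)$. A run takes a base pair $((d,i),\xi)$ conditioned on this $d$. With probability $1/2$ it sets $z=\xi$. Otherwise it draws a sign $z$ whose mean is $2G_i$, clipped to $[-1,1]$. It returns $(d,i,Xz)$. By the symmetry of $G$, this model has $I=\bar t/2$. Its likelihood is $\rho_{d,Xv}$ with $v=t_d/2+G$ whenever $v\in[-a,a]^n$. That event fails with probability at most $2ne^{-a^2/(8\sigma^2)}\le N^{-10}$.

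In the ideal model, an $(N,m)$-design can be simulated from $4N$ base pairs with probability $1-o(1)$. Indeed, the number of pairs required with a given $d$ is a sum of independent variables in $[0,m]$ with mean at most $N/D'$. The number available is binomial with mean $4N/D'$. By Chernoff's bounds and \eqref{eq:params}, the first is at most $2N/D'$ and the second is at least $2N/D'$, except with probability $2e^{-N/(3mD')}\le N^{-10}$. We take a union bound over $d$.

It remains to replace the ideal likelihoods by a set of at most $e^V$, chosen independently of $t$. Draw $Q=\lceil e^{V/2}\rceil$ independent codewords $v^1,\dots,v^Q$ from $\mathcal N(0,\sigma^2I_n)$. Let $\Q$ consist of all $\rho_{d,\pm v}$, where $v$ is zero or a codeword in $[-a,a]^n$. Then $|\Q|\le D'(2Q+1)\le e^V$. Given $t$ and $d$, define
\[
\Lambda(v)=1\{v\in[-a,a]^n\}\,\frac{d\mathcal N(t_d/2,\sigma^2I_n)}{d\mathcal N(0,\sigma^2I_n)}(v).
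\]
The \emph{finite model} draws $X$ and $d$ as before. It picks a codeword $v$ with probability proportional to $\Lambda(v)$, or $v=0$ if all weights vanish, and uses the likelihood $\rho_{d,Xv}$.

Let $\Gamma_v=\rho_{d,v}^{\otimes m}$. For $v\in[-a,a]^n$,
\[
\sum\frac{\Gamma_v^2}{\Gamma_0}=\Big(1+\frac{\|v\|_2^2}n\Big)^m\le e^{V/16},\qquad
\E\Lambda(v^1)^2\le e^{\|t_d\|_2^2/(4\sigma^2)}\le e^{V/64}.
\]
The Cauchy--Schwarz inequality with weight $\Gamma_0$, and independence of the codewords, give
\[
\E\Big\|\frac1Q\sum_{k=1}^Q\Lambda(v^k)\Gamma_{v^k}-\E\Lambda(v^1)\Gamma_{v^1}\Big\|_1\le\sqrt{\frac{e^{V/16+V/64}}Q}\le e^{-V/5}\le N^{-10}.
\]
The subtracted term is within $N^{-10}$ of the ideal law of a group of size $m$, given $d$ and $X=1$. The case $X=-1$ is symmetric. Normalizing a nonnegative measure at most doubles its $L^1$ distance from a probability measure. We can therefore fix the codewords so that the finite and ideal laws of a group of size $m$ are within $4N^{-10}$ in $L^1$, on average over the prior for $t$.

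Smaller groups are marginals of groups of size $m$. So, for every $(N,m)$-design, the two laws of the data are within $4N^{-9}$ on average. By \eqref{eq:tv}, the finite model also has $\E_t|I-\bar t/2|\le4N^{-10}$, which is negligible compared with $\tau/\log M$. Lemma~\ref{lem:base} now shows that every estimator errs by at least $c\tau/\log M$ in the finite model, with probability at least $1/8$. By \eqref{eq:params}, its worst MSE is at least $c\sigma\sqrt\gamma/\log^2N$. Since $\sigma\ge\sqrt\gamma$, this gives both terms of the claimed bound.
\end{proof}

\begin{remark}\label{rem:scope}
The simulation in the first construction also works when group sizes are chosen sequentially, so \eqref{eq:first} holds for adaptive methods.

Recording $\theta$ does not affect the lower bounds of this paper, because no regularity in $\theta$ is assumed. To see this, draw $H$ values from the finitely supported prior of a hard model, and let the new parameter be a uniform index into this list. As $H\to\infty$, the value of $I$ converges to the original one. With probability tending to one, the recorded indices are distinct and carry no information.
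\end{remark}

\section{Conditionally Independent Observations}\label{sec:examples}

\subsection{Problem Settings}

The measurements in a trial are usually modelled as independent given $\theta$. We consider three models of this kind. The prior and the map $\theta\mapsto X$ are otherwise arbitrary.

\begin{problem}[Gaussian measurements]\label{prm:gauss}
Let $Y\sim\mathcal N(T(\theta),I_K)$, where the unknown map $T$ satisfies $\|T(\theta)\|_2\le B$ and takes values in an unknown subspace of dimension $d_0$.
\end{problem}

\begin{problem}[nonparametric measurements]\label{prm:holder}
Let $Y\in[0,1]^K$ have conditionally independent coordinates, and assume (A2). The square roots of the conditional marginal densities lie in a fixed H\"older ball of order $\lambda>0$.
\end{problem}

\begin{problem}[binary measurements]\label{prm:binary}
Let $Y\in\{0,1\}^K$ have conditionally independent coordinates, with $\sum_y\sup_\theta\rho_\theta(y)\le D$. Let $J=1$ and $f(x)=|x|$. We write $\mathcal R(N,m)$ for the minimax MSE over these models for $(N,m)$-designs.
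\end{problem}

\subsection{Results}

In Problem~\ref{prm:gauss}, the Gaussian centred at the sample mean satisfies \eqref{eq:fit} with $V=K$. Integrating in coordinates adapted to the subspace gives $\int\sup_\theta\rho_\theta\le(1+2B/\sqrt{2\pi})^{d_0}$. The method of Remark~\ref{rem:fast} thus has MSE at most $C\alpha^2J^2K(1+B)^{d_0}\log^2N/N$. For fixed $d_0$ and $B=O(\sqrt K)$, the constant is polynomial in $K$. No summary statistic has to be supplied.

In Problem~\ref{prm:holder}, the marginal densities have a $\delta$-net in $h$ of log-size $O(\delta^{-1/\lambda})$ \cite{kt}, and $h^2$ is subadditive over products. Taking $\delta=(D/N)^{\lambda/(2\lambda+1)}$ gives (A1) with $V$ of order $K(N/D)^{1/(2\lambda+1)}$. With $m=N$, the MSE is
\[
O\big(\alpha^2J^2K(D/N)^{2\lambda/(2\lambda+1)}\log^2N\big),
\]
with a constant depending only on the H\"older ball. The exponent is that of one-dimensional density estimation, whatever $K$ is.

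For Problem~\ref{prm:binary} we also show that joint samples cannot match replicated ones.

\begin{theorem}[joint samples versus replicates]\label{thm:binary}
For $N\ge\max(2,KD)$,
\[
\mathcal R(N,K)\le\frac{CKD}N,\qquad\mathcal R(N,1)\le C\sqrt{\frac{KD\log N}N}.
\]
For every $A\ge2$ there are $c_A,C_A>0$ such that
\[
\mathcal R(N,1)\ge c_A\sqrt{\frac{KD}N}\qquad\text{if }K,D\ge C_A\text{ and }KD\le N\le K^A.
\]
In particular, no bound $\mathcal R(N,1)\le C(D)K^aN^{-b}$ with $b>1/2$ holds for all $K$, $D$ and $N$, however large $a$ is.
\end{theorem}

Some upper restriction on $N$ is necessary, since the empirical distribution gives an MSE of order $2^K/N$.

\begin{proof}
\emph{Upper bounds.} Round each success probability to the nearest multiple of $1/N$. This gives $h^2\le K/N$, so (A1) holds with $V=K\log(N+1)$. Theorem~\ref{thm:upper} then bounds $\mathcal R(N,1)$.

A fit $p$ in Algorithm~\ref{alg:product} is unbiased for $\rho_\theta$. Writing $\rho_{\theta,k}$ for the marginals, we have
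\[
\E[p(y)^2\mid\theta]=\rho_\theta(y)\prod_{k=1}^K\Big(\rho_{\theta,k}(y_k)+\frac{1-\rho_{\theta,k}(y_k)}K\Big).
\]
With $w=\sup_\theta\rho_\theta$, it follows that $\E\sum_yp(y)^2/w(y)\le(1+1/K)^K\le e$. As in Lemma~\ref{lem:average}, $\E\|F_1-P_1\|_1^2\le2eDK/N$. The last step in the proof of Theorem~\ref{thm:upper}, and a constant rescaling of $N$, bound $\mathcal R(N,K)$.

\emph{The hard models.} From now on constants may depend on $A$. Put $s=\lfloor4A\rfloor+1$, $n=\lfloor K/(2s)\rfloor$ and $D'=\lfloor De^{-s}\rfloor$. For $v\in\{-1,1\}^n$ or $v=0$, let $\mu_v$ be the law of $n$ independent bits with means $(1+v_k)/(2n)$. Let $\mu=\mu_0^{\otimes s}$, and let $\nu_0$ be the product of the law of a fair sign with $\mu$.

For $u=(u_1,\dots,u_s)$ with $u_l\in\{-1,1\}^n$, define $\nu_u$ as follows. Draw fair signs $\epsilon_1,\dots,\epsilon_s$, and output $\prod_l\epsilon_l$ together with a sample from $\bigotimes_l\mu_{\epsilon_lu_l}$. Then
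\[
a_u:=\nu_u(1,\cdot)-\nu_u(-1,\cdot)=\bigotimes_{l=1}^s\tfrac12(\mu_{u_l}-\mu_{-u_l}).
\]
With $\omega=1/(2n-1)$, any sign vectors $v,v'$ satisfy
\[
\sum\frac{\mu_v\mu_{v'}}{\mu_0}=\prod_k(1+\omega v_kv_k')=(1-\omega^2)^{n/2}e^{\langle v,v'\rangle\artanh\omega}.
\]
Put $T_l=\langle u_l,u_l'\rangle\artanh\omega$, so that $|T_l|\le|\langle u_l,u_l'\rangle|/n\le1$. Averaging over the signs gives, for some $C_1=C_1(s)\ge1$,
\begin{align}
\Big|\sum\frac{a_ua_{u'}}\mu\Big|&\le\prod_l|\sinh T_l|,\label{eq:overlap1}\\
\sum\frac{\nu_u\nu_{u'}}{\nu_0}&\le\prod_l\cosh T_l+\prod_l\sinh T_l\le1+C_1\sum_lT_l^2.\label{eq:overlap2}
\end{align}

Let $r=\lceil\sqrt{8C_1N/(nD')}\rceil$, which is at most $C\sqrt{N/(KD)}$. Draw independent uniform $u^{d,j}$ for $d\le D'$ and $j\le r$. The \emph{alternative model} first picks a uniform $d$. With probability $1/2$ it draws $(X,Y')$ from $\nu_0$, and otherwise from $\nu_{u^{d,j}}$ for a uniform $j$. It returns $X$ and $Y=(d,Y')$, with $d$ written in binary in the remaining coordinates. There is room for this when $K$ is large, since $D\le K^A$.

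Given all the choices and signs, the coordinates of $Y$ are independent. The Shtarkov sum is at most $D'(1+1/n)^{ns}\le D$. So this is an instance of Problem~\ref{prm:binary}. The \emph{null model} has the same $Y$ but replaces $X$ by an independent fair sign. It has $I=0$.

\emph{Separation.} By \eqref{eq:tv}, the alternative has
\[
I=\frac1{2rD'}\sum_d\Big\|\sum_ja_{u^{d,j}}\Big\|_1.
\]
The supports of $\mu_v$ and $\mu_{-v}$ share only the zero vector, to which one of them gives mass at most $(1-1/n)^{n/2}\le2/3$. Hence $\|a_u\|_1\ge3^{-s}$. For each $y$, the variables $a_{u^{d,j}}(y)$ are i.i.d.\ and symmetric. Khintchine's inequality and the Cauchy--Schwarz inequality give $\E|\sum_ja_{u^{d,j}}(y)|\ge\sqrt{r/2}\,\E|a_u(y)|$, so $\E I\ge c/\sqrt r$. Also, $\E I^2\le(4r)^{-1}\E\sum a_u^2/\mu\le C/r$ by \eqref{eq:overlap1}. The Paley--Zygmund inequality yields
\begin{equation}\label{eq:sep}
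\PP(I\ge c_1/\sqrt r)\ge c_2
\end{equation}
for some $c_1,c_2>0$.

\emph{Indistinguishability.} Average the law of $N$ joint samples over the vectors $u^{d,j}$. The observations $Y^{(1)},\dots,Y^{(N)}$ have the same law in both mixtures. Under the alternative mixture, let $\psi(y)\in[-1,1]$ be the conditional mean of $X^{(N)}$ given the first $N-1$ samples and $Y^{(N)}=y$. A sign with mean $z$ has Kullback--Leibler divergence at most $z^2$ from a fair sign. By the chain rule, Jensen's inequality and exchangeability, the divergence of the alternative mixture from the null mixture is at most $N\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=\E\psi(Y^{(N)})^2=\E X^{(N)}\psi(Y^{(N)})=\frac1{2rD'}\sum_{d,j}\E\sum_ya_{u^{d,j}}(y)\psi(d,y).
\end{equation}

Fix $(d,j)$, write $u=u^{d,j}$, and condition on all the other vectors. Among the first $N-1$ samples, mark those that have this $d$ and came either from $\nu_0$ or from component $j$. A sample is marked with probability $(r+1)/(2rD')$, and then has law $\nu_0+(\nu_u-\nu_0)/(r+1)$. The law of an unmarked sample does not depend on $u$.

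Let $\E_*$ refer to the same experiment with $\nu_u$ replaced by $\nu_0$, and let $\Lambda_u$ be the likelihood ratio of the samples and their marks. By \eqref{eq:overlap2} and the choice of $r$,
\[
0\le\E_*\Lambda_u\Lambda_{u'}=\Big(1+\frac{\sum\nu_u\nu_{u'}/\nu_0-1}{2D'r(r+1)}\Big)^{N-1}\le\exp\Big(\frac n8\sum_lT_l^2\Big).
\]
Since $|\psi|\le1$, the $(d,j)$ expectation in \eqref{eq:Delta} is at most $\E_*\|\E_u\Lambda_ua_u\|_1$. Let $u'$ be an independent copy of $u$. By the Cauchy--Schwarz inequality and \eqref{eq:overlap1}, the square of this bound is at most
\[
\E_{u,u'}\Big[\E_*(\Lambda_u\Lambda_{u'})\sum\frac{a_ua_{u'}}\mu\Big]\le\Big(\E|\sinh T_1|e^{nT_1^2/8}\Big)^s\le\Big(\frac3{\sqrt n}\Big)^s.
\]
The last step uses $|\sinh T_1|\le2|T_1|$, $\E T_1^2\le1/n$, and the sub-Gaussian bound $\E e^{nT_1^2/4}\le\sqrt2$. Thus $N\Delta\le CK^{A-s/4}$, which tends to zero as $K\to\infty$.

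By Pinsker's inequality, the two mixtures are within $c_2/2$ in total variation for large $K$. Apply this to the event $\widehat I\ge c_1/(2\sqrt r)$ and use \eqref{eq:sep}. Under one of the mixtures, $\widehat I$ errs by at least $c_1/(2\sqrt r)$ with probability at least $c_2/4$. Hence $\mathcal R(N,1)\ge c/r\ge c\sqrt{KD/N}$.

For the last assertion, take an integer $A\ge2$ with $A(b-1/2)>a$, put $D=C_A$ and $N=K^A$, and let $K\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close by comparing the results with the three families of methods in the introduction.

For methods that use only joint samples, such as post-stratification, we have answered the question of \cite{hg} under (A1) and (A2), which differ from the assumptions made there. A $K$-independent rate exists. It is the rate $N^{-1/2}$ that \cite{hg} obtained for $K\le2$, and its exponent cannot be improved.

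For regression methods, Theorem~\ref{thm:binary} shows that a better exponent from joint samples must come with a constant that grows faster than every power of $K$. Smooth densities do not prevent this. Adding to each binary coordinate an independent noise with a smooth density supported in $(0,1)$ leaves $I$, $D$ and the information in the data unchanged.

Compared with methods that sample conditionally, forward simulation with replicates has the same exponent and costs an extra factor $VD$, up to logarithms. By Theorem~\ref{thm:lower} and Remark~\ref{rem:scope}, this factor is unavoidable in the worst case, even for adaptive methods. It is polynomial in $K$ in settings like Problem~\ref{prm:gauss}. It can be exponential when every coordinate brings new information.

Several limits remain. The general bounds differ by logarithmic factors, $X$ is assumed bounded, and Algorithm~\ref{alg:main} needs an upper bound for $D$. Step~3 is an exhaustive search, so the method is economical in computation only in the settings of Remark~\ref{rem:fast} and Algorithm~\ref{alg:product}. We have not run numerical experiments. Finally, the second term of Theorem~\ref{thm:lower} is proved for group sizes fixed in advance, and we do not know whether choosing them sequentially can improve it.

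\begin{thebibliography}{99}

\bibitem{rainforth} T.~Rainforth, R.~Cornish, H.~Yang, A.~Warrington, F.~Wood, On nesting Monte Carlo estimators, in: International Conference on Machine Learning, 2018, pp. 4267--4276.

\bibitem{giles} M.~B. Giles, Multilevel Monte Carlo methods, Acta Numerica 24 (2015) 259--328.

\bibitem{hggt} T.~Hironaka, M.~B. Giles, T.~Goda, H.~Thom, Multilevel Monte Carlo estimation of the expected value of sample information, SIAM/ASA J. Uncertain. Quantif. 8 (2020) 1236--1259.

\bibitem{ghi} T.~Goda, T.~Hironaka, T.~Iwamoto, Multilevel Monte Carlo estimation of expected information gains, Stoch. Anal. Appl. 38 (2020) 581--600.

\bibitem{menzies} N.~A. Menzies, An efficient estimator for the expected value of sample information, Medical Decision Making 36 (2016) 308--320.

\bibitem{zhang} K.~Zhang, B.~M. Feng, G.~Liu, S.~Wang, Sample recycling for nested simulation with application in portfolio risk measurement, arXiv:2203.15929.

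\bibitem{strong} M.~Strong, J.~E. Oakley, A.~Brennan, P.~Breeze, Estimating the expected value of sample information using the probabilistic sensitivity analysis sample, Medical Decision Making 35 (2015) 570--583.

\bibitem{hong} L.~J. Hong, S.~Juneja, G.~Liu, Kernel smoothing for nested estimation with application to portfolio risk measurement, Operations Research 65 (2017) 657--673.

\bibitem{wang} W.~Wang, Y.~Wang, X.~Zhang, Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions, Management Science 70 (2024).

\bibitem{liu} R.~Liu, L.~Ding, W.~Wang, L.~Zou, Improved convergence rate of nested simulation with LSE on sieve, arXiv:2310.11756.

\bibitem{hg} T.~Hironaka, T.~Goda, An efficient estimation of nested expectations without conditional sampling, arXiv:2111.12278.

\bibitem{hg2} T.~Hironaka, T.~Goda, Estimating nested expectations without inner conditional sampling and application to value of information analysis, preprint, 2023.

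\bibitem{diggle} P.~J. Diggle, R.~J. Gratton, Monte Carlo methods of inference for implicit statistical models, J. R. Stat. Soc. B 46 (1984) 193--227.

\bibitem{chatterjee} S.~Chatterjee, P.~Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099--1135.

\bibitem{li} J.~Q. Li, A.~R. Barron, Mixture density estimation, in: Advances in Neural Information Processing Systems 12, 2000.

\bibitem{rakhlin} A.~Rakhlin, D.~Panchenko, S.~Mukherjee, Risk bounds for mixture density estimation, ESAIM Probab. Stat. 9 (2005) 220--229.

\bibitem{rabani} Y.~Rabani, L.~J. Schulman, C.~Swamy, Learning mixtures of arbitrary distributions over large discrete domains, in: Innovations in Theoretical Computer Science, 2014; arXiv:1212.1527.

\bibitem{vandermeulen} R.~A. Vandermeulen, C.~D. Scott, An operator theoretic approach to nonparametric mixture models, Ann. Statist. 47 (2019); arXiv:1607.00071.

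\bibitem{lns} O.~Lepski, A.~Nemirovski, V.~Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221--253.

\bibitem{cailow} T.~T. Cai, M.~G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012--1041.

\bibitem{jiao} J.~Jiao, Y.~Han, T.~Weissman, Minimax estimation of the $L_1$ distance, IEEE Trans. Inform. Theory 64 (2018) 6672--6706.

\bibitem{hanverdu} T.~S. Han, S.~Verd\'u, Approximation theory of output statistics, IEEE Trans. Inform. Theory 39 (1993) 752--772.

\bibitem{shtarkov} Y.~M. Shtarkov, Universal sequential coding of single messages, Problems of Information Transmission 23 (1987) 175--186.

\bibitem{birge} L.~Birg\'e, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006) 273--325.

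\bibitem{baraud} Y.~Baraud, L.~Birg\'e, Rho-estimators revisited: general theory and applications, Ann. Statist. 46 (2018) 3767--3804.

\bibitem{yatracos} Y.~G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768--774.

\bibitem{kuntz} J.~Kuntz, F.~R. Crucinio, A.~M. Johansen, Product-form estimators: exploiting independence to scale up Monte Carlo, Statistics and Computing 32 (2022).

\bibitem{kt} A.~N. Kolmogorov, V.~M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces, Amer. Math. Soc. Transl. Ser. 2, 17 (1961) 277--364.

\end{thebibliography}

\end{document}
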